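# Short proofs of the sharp convergence conditions for greedy expansions with prescribed coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ar. R. Valiullin and Al. R. Valiullin proved that, in a real Hilbert space with a symmetric unit-normed dictionary, a greedy expansion with prescribed positive coefficients and exact greedy selection converges to the expanded element if $\sum c_n=\infty$ and $c_n=o(1/\sqrt n)$. They also proved that convergence may fail for a monotonic sequence $c_n\asymp 1/\sqrt n$, even when the expansion is unique. We give short self-contained proofs of both statements. The first is reduced to the eventual monotonicity of one numerical sequence, by adapting an estimate that T. Zhang and B. Yu used for boosting. The second is obtained from an explicit dictionary of normalized integer vectors in $\ell_2$, for which all remainders have a closed form. The same approach extends the convergence theorem to weakness sequences bounded away from zero.

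**Keywords:** greedy expansion, prescribed coefficients, Hilbert space, weakness sequence, convergence

**MSC 2020:** 41A58, 41A65

## 1 Introduction

The expansions studied in this note go back to V. N. Temlyakov [1,2], who worked in Banach spaces. We need only the Hilbert space version.

**Definition 1.1.** Let $H$ be a real Hilbert space. A set $D\subset H$ of unit vectors is a *symmetric unit-normed dictionary* if $D=-D$ and the span of $D$ is dense in $H$. Fix coefficients $c_n>0$ and a *weakness sequence* $t_n\in(0,1]$, $n\in\mathbb N$. Given $f\in H$, put $r_0=f$, and for $n=1,2,\dots$ choose $e_n\in D$ and define the remainder $r_n$ so that

$$(r_{n-1},e_n)\ge t_n\sup_{e\in D}(r_{n-1},e),\qquad r_n=r_{n-1}-c_ne_n .$$

Each series $\sum_{n=1}^\infty c_ne_n$ obtained in this way is a *realization* of the greedy expansion of $f$ in $D$ with the prescribed coefficients $\{c_n\}_{n=1}^\infty$.

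Since $r_n=f-\sum_{k=1}^nc_ke_k$, a realization converges to $f$ exactly when $\|r_n\|\to0$. Outside Section 5 we take $t_n\equiv1$. The supremum then has to be attained at each step, and the convergence statement concerns all realizations that exist.

For $t_n\equiv 1$, the conditions $\sum c_n=\infty$ and $\sum c_n^2<\infty$ guarantee convergence [3, Theorem 2]. Ar. R. Valiullin and Al. R. Valiullin [4] showed that the second condition can be replaced by $c_n=o(1/\sqrt n)$, but not by $c_n=O(1/\sqrt n)$. Weaker conditions suffice for some special dictionaries [5].

The convergence proof in [4] has two stages. The relation $\liminf\|r_n\|=0$ is obtained by contradiction, from a lemma on divergent series and the Banach–Alaoglu theorem. Two geometric lemmas then turn the lower limit into a limit. The counterexample in [4] is built inductively from prescribed angles, and is verified using asymptotic inequalities and the spherical law of cosines.

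Below, convergence is proved in one stage, from the density of $\operatorname{span}D$ and the expansion of a squared norm. The counterexample is written in coordinates, and its only analytic ingredient is Wallis' formula.

The ideas we borrow are the following. Bounding the greedy inner product from below by means of the accumulated sum of coefficients is a device of R. A. DeVore and V. N. Temlyakov [6]. Weighting the remainder by a power of that sum appears in [1]; see also [7, Sections 2 and 3].

The closest earlier argument is that of T. Zhang and B. Yu [8, Lemmas 4.1 and 4.2]. They study boosting with restricted step sizes, compare the iterates with an arbitrary element of the span, and deduce convergence for non-summable, square-summable step bounds. Our key estimate is the analogue of theirs for prescribed coefficients, and we claim no novelty for it. What we add is that it gives the sharp condition of [4], and that under this condition it becomes a monotonicity statement, with no truncation and no recursion to solve.

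Our counterexample keeps the plan of [4], in which each expanding element is a multiple of the current remainder plus a new orthogonal direction. The simplification comes from the explicit choice of vectors.

## 2 Main results

The negative result is [4, Theorem 2.1] in a more precise form.

**Theorem 2.1.** *There are a symmetric unit-normed dictionary $D\subset\ell_2$, an element $f\in\ell_2$ and a strictly decreasing sequence $c_n\sim1/\sqrt{\pi n}$ for which the greedy expansion of $f$ in $D$ with the coefficients $\{c_n\}_{n=1}^\infty$ and $t_n\equiv1$ has exactly one realization, and $\|r_n\|\to1/\sqrt\pi$. In particular, this realization does not converge to $f$.*

The positive result is [4, Theorem 2.2].

**Theorem 2.2.** *Let $D$ be a symmetric unit-normed dictionary in a real Hilbert space $H$, and suppose that the positive numbers $c_n$ satisfy*

(i) $c_n=o(1/\sqrt n)$ *as* $n\to\infty$,

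(ii) $\sum_{n=1}^\infty c_n=\infty$.

*Then, for any $f\in H$, each realization of the greedy expansion of $f$ in $D$ with the coefficients $\{c_n\}_{n=1}^\infty$ and $t_n\equiv1$ converges to $f$.*

## 3 Proof of Theorem 2.1

Let $u_1,u_2,\dots$ be the standard basis of $\ell_2$. Put

$$s_n=u_1+\dots+u_n,\qquad v_n=s_n-(2n-1)u_{n+1},\qquad N_n=\|v_n\|=\sqrt{(2n-1)^2+n},$$

so that $2n-1<N_n<2n$. Let $w_0=1$ and $w_n=\frac{2n-1}{2n}w_{n-1}$. Wallis' formula states that

$$w_n=\frac{1\cdot3\cdots(2n-1)}{2\cdot4\cdots(2n)}\sim\frac1{\sqrt{\pi n}} .$$

We take

$$D=\left\{\pm\frac{v_n}{N_n}:n\in\mathbb N\right\},\qquad f=u_1,\qquad c_n=\frac{w_{n-1}N_n}{2n}=w_n\sqrt{1+\frac n{(2n-1)^2}} .$$

Both factors in the last expression strictly decrease, and the second tends to $1$. Hence $c_n$ strictly decreases and $c_n\sim1/\sqrt{\pi n}$. It remains to compute the expansion and to check that $D$ is complete.

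**1.** We have $(s_n,v_k)=1-k$ for $k<n$ and $(s_n,v_k)=n$ for $k\ge n$. Therefore

$$\frac{|(s_n,v_k)|}{N_k}=\frac{k-1}{N_k}<\frac12<\frac n{N_n}\quad(k<n),\qquad\quad \frac{|(s_n,v_k)|}{N_k}=\frac n{N_k}<\frac n{N_n}\quad(k>n).$$

Thus $v_n/N_n$ is the unique maximizer of $(s_n,e)$ over $e\in D$.

Suppose that $r_{n-1}=w_{n-1}s_n$, which is true for $n=1$. Then the choice $e_n=v_n/N_n$ is admissible and is the only one, and

$$r_n=w_{n-1}\left(s_n-\frac{v_n}{2n}\right)=w_{n-1}\,\frac{2n-1}{2n}\,(s_n+u_{n+1})=w_ns_{n+1}.$$

By induction there is exactly one realization, and $\|r_n\|=w_n\sqrt{n+1}\to1/\sqrt\pi$.

**2.** Let $x=(x_1,x_2,\dots)\in\ell_2$ be orthogonal to $D$. Then $x_1=(x,f)=(x,r_n)$ for all $n$. The vectors $r_n$ are bounded and tend to zero coordinatewise, hence weakly, so $x_1=0$. The equalities $(x,v_n)=0$ read $(2n-1)x_{n+1}=x_1+\dots+x_n$, and they give $x=0$. Thus $\operatorname{span}D$ is dense in $\ell_2$. $\square$

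## 4 Proof of Theorem 2.2

Fix $\varepsilon>0$. Since $D$ is symmetric and its span is dense, we can write

$$f=h+\sum_{j=1}^pb_jg_j,\qquad\|h\|^2\le\varepsilon,\quad g_j\in D,\quad b_j\ge0. \tag{1}$$

Put

$$B_n=\sum_{j=1}^pb_j+\sum_{k=1}^nc_k,\qquad a_n=(r_{n-1},e_n)=\sup_{e\in D}(r_{n-1},e)\ge0 .$$

The vector $r_{n-1}-h$ is a combination of the elements $g_j$ and $-e_k$ $(k<n)$ of $D$, with non-negative coefficients whose sum is at most $B_n$. Since $\|x\|^2-\|h\|^2\le2(x,x-h)$ for every $x\in H$, we get

$$\|r_{n-1}\|^2-\varepsilon\le2(r_{n-1},r_{n-1}-h)\le2B_na_n. \tag{2}$$

By (i), $B_n=O(\sqrt n)$, and so $c_nB_n\le\varepsilon$ for all large $n$. For these $n$, the identity $\|r_n\|^2=\|r_{n-1}\|^2-2c_na_n+c_n^2$ and (2) give

$$\begin{aligned}
B_n\left(\|r_n\|^2-2\varepsilon\right)&=B_n\left(\|r_{n-1}\|^2-2\varepsilon\right)-c_n\left(2B_na_n-c_nB_n\right)\\
&\le B_n\left(\|r_{n-1}\|^2-2\varepsilon\right)-c_n\left(\|r_{n-1}\|^2-2\varepsilon\right)\\
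&=B_{n-1}\left(\|r_{n-1}\|^2-2\varepsilon\right).
\end{aligned}$$

The sequence $B_n(\|r_n\|^2-2\varepsilon)$ is thus eventually non-increasing, hence bounded above. By (ii), $B_n\to\infty$, so $\limsup\|r_n\|^2\le2\varepsilon$. As $\varepsilon$ is arbitrary, $r_n\to0$. $\square$

## 5 Generalization

Inequality (2) involves only finitely many elements of the dictionary, and it survives an inexact choice of $e_n$ up to a factor $t_n$. This lets us treat weak selection together with the modification considered in [4, Section 5].

An *exhaustion* of $D$ is a sequence of non-empty symmetric sets $D_1\subset D_2\subset\cdots$ with union $D$; the case $D_n\equiv D$ is allowed. A greedy expansion *in the exhaustion* is defined by using $D_n$ in place of $D$ at step $n$ of Definition 1.1. We write $S_n=c_1+\dots+c_n$.

**Theorem 5.1.** *Let $\{D_n\}_{n=1}^\infty$ be an exhaustion of a symmetric unit-normed dictionary in a real Hilbert space $H$. Suppose that $c_n>0$ and $t_n\in(0,1]$ satisfy*

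(a) $\sum_{n=1}^\infty t_nc_n/S_n=\infty$,

(b) $\sum_{n:\ c_nS_n>\delta t_n}c_n^2<\infty$ *for every* $\delta>0$.

*Then, for any $f\in H$, each realization of the greedy expansion of $f$ in this exhaustion, with the coefficients $\{c_n\}_{n=1}^\infty$ and the weakness sequence $\{t_n\}_{n=1}^\infty$, converges to $f$.*

**Proof.** Fix $\varepsilon>0$, take a representation (1), and put

$$a_n=(r_{n-1},e_n),\qquad\theta_n=\frac{t_nc_n}{2S_n}\in\left(0,\tfrac12\right],\qquad d_n=\max\{c_n^2-\varepsilon\theta_n,\,0\}.$$

Condition (b) with $\delta=\varepsilon/2$ gives $\sum d_n<\infty$. Condition (a) gives $S_n\to\infty$, because $t_nc_n/S_n\le c_n/c_1$. Choose $m$ such that $D_m$ contains all $g_j$, $S_m\ge\sum_jb_j$ and $\sum_{n>m}d_n\le\varepsilon$.

Let $n>m$. The elements $g_j$ and $-e_k$ $(k<n)$ lie in $D_n$, and their coefficients in $r_{n-1}-h$ sum to at most $2S_n$. Also $0\le\sup_{e\in D_n}(r_{n-1},e)\le a_n/t_n$. Hence, as in (2),

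$$\|r_{n-1}\|^2-\varepsilon\le\frac{4S_na_n}{t_n},\qquad\text{that is,}\qquad2c_na_n\ge\theta_n\left(\|r_{n-1}\|^2-\varepsilon\right).$$

For $y_n=\|r_n\|^2-2\varepsilon$ this yields

$$y_n=y_{n-1}-2c_na_n+c_n^2\le y_{n-1}-\theta_n(y_{n-1}+\varepsilon)+\varepsilon\theta_n+d_n=(1-\theta_n)y_{n-1}+d_n .$$

Iterating, we obtain $y_n\le y_m\prod_{k=m+1}^n(1-\theta_k)+\varepsilon$. The product tends to zero by (a). Therefore $\limsup\|r_n\|^2\le3\varepsilon$, and so $r_n\to0$. $\square$

**Corollary 5.2.** *The conclusion of Theorem 5.1 holds if $\inf_nt_n>0$, $\sum c_n=\infty$, and either $c_n=o(1/\sqrt n)$ or $\sum c_n^2<\infty$.*

**Proof.** For each $m$ we have $\sum_{k=m+1}^nc_k/S_k\ge1-S_m/S_n$, and the right-hand side tends to $1$ as $n\to\infty$. So $\sum c_k/S_k$ diverges, which gives (a). If $c_n=o(1/\sqrt n)$, then $c_nS_n\to0$ and the sum in (b) has finitely many terms. If $\sum c_n^2<\infty$, then (b) is immediate. $\square$

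For $t_n\equiv1$, Corollary 5.2 contains both [4, Theorem 5.1] and the convergence theorem [3, Theorem 2].

## 6 Conclusion

Both main theorems of [4] have been proved in full by elementary computations. Corollary 5.2 also settles the case $t_n\equiv t\in(0,1)$, which was proposed for further study in [4, Section 6]: the conditions $\sum c_n=\infty$ and $c_n=o(1/\sqrt n)$ remain sufficient. They are sharp in the same sense as for $t=1$. Indeed, the divergent realization of Section 3 is admissible for every weakness sequence, so $o(1/\sqrt n)$ cannot be replaced by $O(1/\sqrt n)$.

## References

[1] V. N. Temlyakov, *Greedy expansions in Banach spaces*, Adv. Comput. Math. **26** (2007), no. 4, 431–449.

[2] V. N. Temlyakov, *Greedy algorithms with prescribed coefficients*, J. Fourier Anal. Appl. **13** (2007), no. 1, 71–86.

[3] Ar. R. Valiullin, Al. R. Valiullin, and V. V. Galatenko, *Greedy expansions with prescribed coefficients in Hilbert spaces*, Int. J. Math. Math. Sci. **2018** (2018), 4867091.

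[4] Ar. R. Valiullin and Al. R. Valiullin, *Sharp conditions for the convergence of greedy expansions with prescribed coefficients*, Open Math. **19** (2021), 1–10.

[5] A. Oliaro, L. Tomatis, Al. R. Valiullin, and Ar. R. Valiullin, *Greedy expansions with prescribed coefficients in Hilbert spaces for special classes of dictionaries*, Constr. Approx. (2024), arXiv:2209.03091.

[6] R. A. DeVore and V. N. Temlyakov, *Some remarks on greedy algorithms*, Adv. Comput. Math. **5** (1996), 173–187.

[7] A. S. Spivak and V. N. Temlyakov, *On weak greedy algorithms*, arXiv:2604.26064 (2026).

[8] T. Zhang and B. Yu, *Boosting with early stopping: Convergence and consistency*, Ann. Statist. **33** (2005), no. 4, 1538–1579.
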